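\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\RR}{\mathbb R}
\newcommand{\RX}{\left]-\infty,+\infty\right]}
\newcommand{\To}{\rightrightarrows}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\menge}[2]{\big\{#1 \mid #2\big\}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\spa}{span}
\newcommand{\cconv}{\overline{\conv}\,}
\renewcommand{\labelenumi}{{\rm(\roman{enumi})}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{fact}[theorem]{Fact}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{\sffamily Monotone operators with exactly one\\ autoconjugate representer}
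\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Every maximal monotone operator on a reflexive space has an autoconjugate
representer. Bauschke, Wang and Yao showed that even the identity on the
real line has infinitely many. We study when there is only one.

We solve this problem completely in the plane. Up to an isometry of the
pairing, the operators in question are those obtained from a sublinear
function $g$ and a vector $p$ by the formula
$x\mapsto g(x)p+(1-\scal{x}{p})\partial g(x)$. Some of them are not
isometric to any subdifferential operator, and two is the largest dimension
in which the list is complete. In every reflexive space, we solve the
problem for operators whose domain is a symmetric convex body, and for
continuous variational inequalities on convex bodies. We also prove, in all
finite dimensions, the conjecture of Armeniakos and Daniilidis that a
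uniquely representable paramonotone operator is a subdifferential operator.
\end{abstract}

\section{Introduction}

Our standing assumption is that
\begin{equation*}
\text{$X$ is a real reflexive Banach space with dual $X^*$, and
$Z=X\times X^*$.}
\end{equation*}
For $z=(x,x^*)$ and $w=(y,y^*)$ in $Z$, put
\begin{equation}
q(z)=\scal{x}{x^*}\quad\text{and}\quad [z,w]=\scal{x}{y^*}+\scal{y}{x^*}.
\end{equation}
An operator $A\colon X\To X^*$ is \emph{monotone} if $q(z-w)\geq 0$ for all
$z$ and $w$ in its graph $\gra A$. It is \emph{maximal monotone} if its
graph is maximal with this property. By a \emph{representer} for $A$ we
mean a proper lower semicontinuous convex function $F\colon Z\to\RX$ such
that $F\geq q$, with equality exactly on $\gra A$. We write
\begin{equation}
F^{*\intercal}(w)=\sup_{z\in Z}\;[z,w]-F(z),
\end{equation}
and we call $F$ \emph{autoconjugate} if $F^{*\intercal}=F$. The
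\emph{Fitzpatrick function} of $A$ is $F_A=(q+\iota_{\gra A})^{*\intercal}$.

\begin{fact}\label{f:Fitz}{\rm (See \cite{BS,Fitz,Penot}.)}
Let $A$ be maximal monotone. Then $F_A$ is the smallest representer for
$A$, and $F_A^{*\intercal}$ is the largest. The latter is the lower
semicontinuous convex hull of $q+\iota_{\gra A}$.
\end{fact}

\begin{fact}\label{f:auto}{\rm (See \cite{Penot} for (i) and \cite{BW} for (ii).)}
\begin{enumerate}
\item Every autoconjugate function represents a maximal monotone operator.
\item If $H\colon Z\to\RX$ is proper, lower semicontinuous and convex, then
\begin{equation*}
z\mapsto\inf_{w=(y,y^*)}\tfrac12H(z+w)+\tfrac12H^{*\intercal}(z-w)
+\tfrac12\|y\|^2+\tfrac12\|y^*\|^2
\end{equation*}
is autoconjugate. It lies below $\tfrac12H+\tfrac12H^{*\intercal}$.
\end{enumerate}
\end{fact}

Thus autoconjugate representers always exist. Bauschke, Wang and Yao
\cite{BWY} proved that the known constructions agree for continuous linear
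operators. They then asked whether the autoconjugate representer is unique,
and found infinitely many for the identity on $\RR$. This leaves the
question ``Which operators have exactly one autoconjugate representer?''

Such an operator has only one representer of any kind
(Proposition~\ref{p:unique}). Following Armeniakos and Daniilidis
\cite{AD}, who posed the classification problem in this second form, we call
it \emph{uniquely representable}. The basic examples are these.

\begin{fact}\label{f:known}{\rm (See \cite{BBBRW,BBW,BF}.)}
Normal cone operators of nonempty closed convex sets, and subdifferential
operators of proper lower semicontinuous sublinear functions, are uniquely
representable. A continuous linear monotone operator is uniquely
representable if and only if it is antisymmetric.
\end{fact}

It is shown in \cite{AD} that a uniquely representable $3$-monotone operator
is a subdifferential operator. That paper also classifies the uniquely
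representable subdifferential operators in finite dimensions and, under
interiority assumptions, in spaces with the Radon--Nikod\'ym property.

We assume neither linearity nor any order of cyclic monotonicity. Our main
result lists all uniquely representable operators on $\RR^2$
(Theorem~\ref{t:plane}). The list contains operators of a new kind. One of
them lives on a triangle and consists of two opposite rotations glued along
a median (Example~\ref{ex:triangle}).

The proof has three parts. First, in any reflexive space, a uniquely
representable operator on a symmetric convex body is an affine skew map plus
the normal cone operator. The same holds on every planar convex body other
than a triangle (Theorem~\ref{t:rigid}). Secondly, unique representability
is a property of a self-dual cone in which the point at infinity has no
special role (Proposition~\ref{p:dict}). By changing that point, we can
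often make the domain bounded. Thirdly, the cones not covered in this way
give rise to a possibly uncountable planar graph, and we show that it is the
graph of the octahedron.

In all finite dimensions, we settle the differentiable case and prove the
conjecture on paramonotone operators in \cite[Remark~3.6]{AD}
(Theorem~\ref{t:higher}). We do not obtain a full classification in
dimension three or more, where the planar normal form fails
(Example~\ref{ex:three}).

Section~\ref{s:aux} collects two elementary tools. Sections~\ref{s:bounded},
\ref{s:cones} and~\ref{s:plane} carry out the three parts of the proof, and
Section~\ref{s:higher} treats higher dimensions.

Our notation follows \cite{Rock}. In particular, $\iota_D$, $\sigma_D$ and
$N_D$ are the indicator function, the support function and the normal cone
operator of $D$, and $\cone S$ is the convex cone generated by $S$. A
\emph{convex body} is a bounded closed convex set with nonempty interior. A
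continuous affine map $T\colon X\to X^*$ is \emph{skew} if
$\scal{x-y}{Tx-Ty}=0$ for all $x$ and $y$.

\section{Auxiliary Results}\label{s:aux}

\begin{proposition}\label{p:unique}
For a maximal monotone operator $A$, the following are equivalent.
\begin{enumerate}
\item $A$ has exactly one autoconjugate representer.
\item $F_A$ is autoconjugate.
\item $A$ has exactly one representer.
\end{enumerate}
\end{proposition}
\begin{proof}
Fact~\ref{f:Fitz} gives (ii)$\Leftrightarrow$(iii), and these two imply (i).
Assume (i), let $\Phi$ be the autoconjugate representer, and fix
$z_0\in\dom F_A$. Set
\begin{equation*}
H=\max\big\{F_A,\;[\cdot,z_0]-F_A(z_0)\big\}.
\end{equation*}
Then $H=q$ on $\gra A$, and $H(z_0)=F_A(z_0)$ because $F_A\geq q$. Moreover,
$H^{*\intercal}\leq F_A^{*\intercal}$ and $H^{*\intercal}(z_0)\leq F_A(z_0)$.
The autoconjugate function of Fact~\ref{f:auto}(ii) is therefore at most $q$
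on $\gra A$ and at most $F_A(z_0)$ at $z_0$. By maximality it represents
$A$, so it is $\Phi$. Since $z_0$ was arbitrary, $\Phi\leq F_A$, and hence
$\Phi=F_A$.
\end{proof}

An \emph{isometry} of $Z$ is a continuous affine bijection $U$ such that
$q(Uz-Uw)=q(z-w)$ for all $z$ and $w$. Two operators are \emph{isometric} if
an isometry carries one graph onto the other. Translating the graph and
adding a skew map are isometries. In Euclidean space, so is passing to the
inverse or to a partial inverse. The identities
\begin{align*}
(F_A-q)(z)&=\sup_{w\in\gra A}-q(z-w),\\
(F^{*\intercal}-q)(z)&=\sup_{w\in Z}\;-q(z-w)-(F-q)(w)
\end{align*}
show that isometries preserve unique representability.

We call $S\subseteq Z$ \emph{flat} if $q(z-w)=0$ for all $z$ and $w$ in $S$.

\begin{proposition}\label{p:flat}
Let $A$ be maximal monotone.
\begin{enumerate}
\item If $S\subseteq\gra A$ is flat, then its closed affine hull is flat and
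$\cconv S\subseteq\gra A$.
\item Let $I$ and $I'$ be flat segments in $\gra A$. If they have relative
interior points $m$ and $m'$ with the same first component, then $I\cup I'$
is flat.
\end{enumerate}
\end{proposition}
\begin{proof}
(i): By polarization, $[\cdot,\cdot]$ vanishes on the closed span of $S-S$.
So the closed affine hull is flat, and $q$ is affine on it. Hence
$F_A\leq q$ on $\cconv S$.

(ii): Take $d\neq0$ with $m\pm d\in I$. For $w\in\gra A$, monotonicity gives
$|[w-m,d]|\leq q(w-m)$. Thus $q(w-m)=0$ implies $q(w-z)=0$ for all $z\in I$.
Taking $w=m'$, we get $q(z-m')=0$ for all $z\in I$. Now apply the same
implication to $I'$, with $w=z$.
\end{proof}

\section{Operators with Bounded Domain}\label{s:bounded}

In this section,
\begin{equation}\label{e:D}
\text{$D\subseteq X$ is a convex body, $A$ is maximal monotone, and
$\inte D\subseteq\dom A\subseteq D$.}
\end{equation}
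A point $\xi\in D$ is \emph{denting} if it belongs to slices
$\menge{x\in D}{\scal{x}{a^*}>\alpha}$ of arbitrarily small diameter. We use
three standard facts (see \cite{Phelps}). The operator $A$ is locally
bounded on $\inte D$. The body $D$ is the closed convex hull of its denting
points. In finite dimensions, the denting points are the extreme points.

\begin{proposition}\label{p:fill}
Let $S\subseteq\gra A$ be flat, and let $E$ be the closed convex hull of its
projection to $X$. If $\inte E\neq\varnothing$, then $A$ agrees on $\inte E$
with a skew map $T$. If $E=D$, then $A=T+N_D$.
\end{proposition}
\begin{proof}
By local boundedness and weak compactness, the projection of the weakly
closed set $\cconv S\subseteq\gra A$ contains $\inte E$. The closed affine
hull of $S$ is thus flat and projects onto $X$. It is therefore the graph of
a skew map $T$, which is continuous by the closed graph theorem. For
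$(x,x^*)\in\gra A$ and $y\in\inte E$, we have
\begin{equation*}
0\leq\scal{x-y}{x^*-Ty}=\scal{x-y}{x^*-Tx}.
\end{equation*}
So $Ax\subseteq Tx+N_E(x)$ for $x\in E$. This gives the first assertion, and
the second follows from maximality.
\end{proof}

\begin{proposition}[chords]\label{p:chord}
Suppose that $A$ is uniquely representable, and let $\xi\neq\eta$ be denting
points of $D$.
\begin{enumerate}
\item There are sequences $(x_k,x_k^*)$ and $(y_k,y_k^*)$ in $\gra A$ such
that $x_k\to\xi$, $y_k\to\eta$, and $\scal{x_k-y_k}{x_k^*-y_k^*}\to0$.
\item If $\left]\xi,\eta\right[\subseteq\inte D$, then every compact
subsegment of $\left]\xi,\eta\right[$ is the projection of a flat segment in
$\gra A$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i): Put $F=F_A=F_A^{*\intercal}$. Fix slices $D_1\ni\xi$ and $D_2\ni\eta$,
and points $x\in D_1\cap\inte D$ and $y\in D_2\cap\inte D$. The function
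\begin{equation*}
\psi(u)=\inf_{u^*\in X^*}F(u,u^*)-\scal{y}{u^*}
\end{equation*}
is convex. It has an affine minorant because $y\in\dom A$, and it is bounded
above near $x$ because $A$ is locally bounded. So there exists
$y^*\in\partial\psi(x)$. With $w=(y,y^*)$, we have
$\psi^*(y^*)=F^{*\intercal}(w)=F(w)$, whence $\psi(x)+F(w)=\scal{x}{y^*}$.
Given $\varepsilon>0$, we can therefore find $z=(x,x^*)$ such that
\begin{equation*}
F(z)+F(w)-[z,w]<\varepsilon.
\end{equation*}
By Fact~\ref{f:Fitz}, there are convex combinations
$\bar z=\sum\lambda_im_i$ and $\bar w=\sum\mu_jm_j'$ of points of $\gra A$,
as close to $z$ and $w$ as we wish, such that
\begin{equation*}
\sum_{i,j}\lambda_i\mu_j\,q(m_i-m_j')
=\sum_i\lambda_iq(m_i)+\sum_j\mu_jq(m_j')-[\bar z,\bar w]<\varepsilon.
\end{equation*}
The body $D$ is bounded, and $x$ satisfies the strict inequality that
defines $D_1$. Hence the $m_i$ lying over $D_1$ have total weight at least
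some $\kappa>0$ independent of $\varepsilon$. We may assume the same for the
$m_j'$ lying over $D_2$. One such pair satisfies
$q(m_i-m_j')\leq\varepsilon/\kappa^2$. Let $\varepsilon\downarrow0$, and then
shrink the slices.

(ii): Let $0<\theta_1<\theta_2<1$, and put $d_k=y_k-x_k$. For large $k$,
choose $a_{i,k}^*\in A(x_k+\theta_id_k)$. By monotonicity,
\begin{equation*}
\scal{d_k}{x_k^*}\leq\scal{d_k}{a_{1,k}^*}\leq\scal{d_k}{a_{2,k}^*}
\leq\scal{d_k}{y_k^*}.
\end{equation*}
Along a subsequence, $a_{i,k}^*$ converges weakly to some
$a_i^*\in A(\xi+\theta_i(\eta-\xi))$, and (i) gives
$\scal{\eta-\xi}{a_2^*-a_1^*}=0$. Now apply Proposition~\ref{p:flat}(i).
\end{proof}

\begin{theorem}[rigidity]\label{t:rigid}
Assume \eqref{e:D} and one of the following.
\begin{enumerate}
\item $A=B+N_D$, where $B\colon D\to X^*$ is continuous and monotone.
\item $D$ has a centre of symmetry.
\item Every boundary point of $D$ is denting.
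\item $\dim X=2$ and $D$ is not a triangle.
\end{enumerate}
Then $A$ has exactly one autoconjugate representer if and only if $A=T+N_D$
for a skew map $T$.
\end{theorem}
\begin{proof}
``$\Leftarrow$'': The operator $T+N_D$ is isometric to $N_D$, so
Fact~\ref{f:known} applies.

``$\Rightarrow$'': In each case we find a flat set to which
Proposition~\ref{p:fill} applies with $E=D$.

(i): For the sequences in Proposition~\ref{p:chord}(i), we have
\begin{equation*}
0\leq\scal{x_k-y_k}{Bx_k-By_k}\leq\scal{x_k-y_k}{x_k^*-y_k^*}\to0.
\end{equation*}
Hence $\menge{(\xi,B\xi)}{\xi\text{ is denting}}$ is flat.

(ii)\&(iii): Let $c$ be the centre in case (ii), and any interior point in
case (iii). Every denting point is then joined to another one by a chord
through $c$. Use Proposition~\ref{p:chord}(ii) to lift all compact
subsegments of these open chords that have $c$ as a relative interior point.
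By Proposition~\ref{p:flat}(ii), the union of the lifts is flat.

(iv): The body $D$ has at least four extreme points. Any four of them span a
quadrilateral $Q$, whose open diagonals lie in $\inte D$ and cross. Shrink
$Q$ towards the crossing point by a factor $\theta<1$. By
Propositions~\ref{p:chord}(ii), \ref{p:flat}(ii) and~\ref{p:fill}, the
operator $A$ is a skew map on the interior of the smaller quadrilateral.
Letting $\theta\uparrow1$, we see that it is a skew map $T_Q$ on $\inte Q$.
If $Q$ and $Q'$ share three vertices, then their interiors meet, so
$T_Q=T_{Q'}$. Exchanging one vertex at a time shows that $T_Q$ does not
depend on $Q$. The part of $\gra A$ over $\bigcup_Q\inte Q$ is the required
flat set.
\end{proof}

\section{Self-Dual Cones}\label{s:cones}

From now on, $X=X^*=\RR^n$.

Let $V$ be a $2N$-dimensional space with a symmetric bilinear form $b$ of
signature $(N,N)$. Orthogonality in $V$ refers to $b$. A vector $y$ is
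\emph{null} if $b(y,y)=0$. A set is \emph{isotropic} if $b(y,y')=0$ for all
its elements $y$ and $y'$; it then spans at most $N$ dimensions. A cone $K$
is \emph{self-dual} if it equals
$K^*=\menge{y}{b(y,y')\geq0\text{ for all }y'\in K}$.

\begin{definition}
A self-dual cone $K$ is \emph{tight} if it is the closed convex hull of the
set $M_K$ of its null vectors. It is \emph{split} if $K=C+C'$, where $C$ and
$C'$ are convex cones in complementary isotropic subspaces $L$ and $L'$.
\end{definition}

Split cones are tight. In a split cone, $C$ and $C'$ are closed and dual to
each other under $b$. Conversely, every such dual pair gives a split cone.

Item (i) below is a conic form of Minty's parametrization \cite{Minty}.

\begin{proposition}\label{p:cone}
Let $K$ be tight. Write $V=V_+\oplus V_-$ orthogonally, with $b$ positive
definite on $V_+$ and negative definite on $V_-$.
\begin{enumerate}
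\item The projection $y\mapsto y_-$ maps $M_K$ bijectively onto $V_-$. Its
inverse $\varphi$ is Lipschitz and positively homogeneous.
\item The smallest face of $K$ containing a given null vector of $K$ is
isotropic.
\item There is an orthogonal decomposition $V=(R\oplus R')\oplus V_0$, with
$R$ and $R'$ isotropic, such that $K=R+K_0$ for a pointed tight cone $K_0$
in $V_0$. The extreme rays of $K_0$ are null, and every element of $K$ is a
finite sum of elements of $M_K$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i): Let $Jy=y_+-y_-$, and give $V$ the inner product $b(J\cdot,\cdot)$. The
Euclidean polar of $K$ is $-JK$. For $u\in V_-$, Moreau's decomposition
gives unique $y,y'\in K$ with $2u=y-Jy'$ and $b(y,y')=0$. Applying $-J$
yields $2u=y'-Jy$, so $y=y'$. Thus $y\in M_K$ and $y_-=u$. Conversely, if
$y\in M_K$, then $y-Jy$ is the Moreau decomposition of $2y_-$. Hence
$\varphi(u)$ is the metric projection of $2u$ onto $K$.

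(ii): Since $b\geq0$ on $K\times K$, a sum of elements of $K$ is null only
if the summands are null. The face is therefore a convex cone of null
vectors, and so it is isotropic.

(iii): The subspace $R=K\cap(-K)=K^\perp$ is isotropic, and
$K\subseteq R^\perp$. Choose $R'$ and $V_0$ by the Witt decomposition, and
let $K_0=K\cap V_0$. The projection $R^\perp\to V_0$ preserves $b$ and maps
$K$ onto $K_0$, so $K_0$ is tight. It is pointed, so it has a compact base,
in which the null points form a closed set. The remaining assertions follow.
\end{proof}

To relate cones to operators, we homogenize epigraphs as in
\cite[Section~14]{Rock}. Take $V=Z\times\RR\times\RR$ and
\begin{equation}
b\big((z,s,t),(z',s',t')\big)=st'+s't-[z,z'],\qquad
e=(0,0,1),\qquad \widehat z=(z,1,q(z)).
\end{equation}
Then $N=n+1$ and $b(\widehat z,\widehat w)=q(z-w)$. The vectors $\widehat z$
are exactly the null vectors $y$ with $b(y,e)=1$. For a proper lower
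semicontinuous convex function $F$ on $Z$, let $K(F)$ be the closed cone
generated by $\menge{(z,1,t)}{t\geq F(z)}$. Directly from the definitions,
\begin{equation}\label{e:dual}
K(F)^*=K(F^{*\intercal}).
\end{equation}
Thus $F\mapsto K(F)$ is a bijection from the autoconjugate functions onto
the self-dual cones that contain $e$ but not $-e$. By Fact~\ref{f:Fitz},
\begin{equation}\label{e:gen}
K(F_A^{*\intercal})
=\overline{\cone}\,\big(\{e\}\cup\menge{\widehat m}{m\in\gra A}\big).
\end{equation}
The isometries $U$ of $Z$ correspond to the linear isometries of $(V,b)$
that fix $e$, through $\widehat z\mapsto\widehat{Uz}$.

The map $z\mapsto\widehat z$ is the classical null cone model of conformal
geometry. The cones $K(F_A^{*\intercal})$ and $K(F_A)$ correspond to the
convex hull and the invisible domain in anti-de Sitter and pseudo-hyperbolic
geometry \cite{DGK,Mess}. We borrow this viewpoint, but we use no results
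from that literature.

\begin{proposition}\label{p:dict}
The map $A\mapsto K(F_A)$ is a bijection from the uniquely representable
operators onto the tight cones that contain $e$ but not $-e$.
\end{proposition}
\begin{proof}
If $A$ is uniquely representable, then $K(F_A)$ is tight by \eqref{e:dual}
and \eqref{e:gen}. Conversely, let $K=K(F)$ be tight, and let $A$ be the
operator represented by the autoconjugate function $F$. It suffices to show
that every $y\in M_K$ lies in the cone \eqref{e:gen}. For then
$F\geq F_A^{*\intercal}$, so that $F=F_A^{*\intercal}$ and, by conjugation,
$F=F_A$.

If $b(y,e)>0$, then $y$ is a positive multiple of $\widehat m$ for some
$m\in\gra A$. Suppose that $b(y,e)=0$. Since $-e\notin K$, there is a largest
$\tau\geq0$ with $y_0=y-\tau e\in K$, and $y_0$ is null. For $\varepsilon>0$,
set $y_\varepsilon=\varphi((y_0-\varepsilon e)_-)$. If
$b(y_\varepsilon,e)=0$, then $y_\varepsilon+\varepsilon e$ lies in $M_K$ and
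has the same $V_-$-component as $y_0$. It would thus equal $y_0$, contrary
to the choice of $\tau$. Hence $b(y_\varepsilon,e)>0$, and
$y=\lim_{\varepsilon\downarrow0}y_\varepsilon+\tau e$ lies in the cone
\eqref{e:gen}.
\end{proof}

The domain can be read off from the cone. Identify the isotropic subspace
$L_0=\menge{((0,x^*),0,t)}{x^*\in\RR^n,\ t\in\RR}$ with $\RR^n\times\RR$.
Dualizing \eqref{e:gen} gives
\begin{equation}\label{e:domain}
K(F_A)\cap L_0=\epi\sigma_{\dom A}.
\end{equation}

We next identify the operators whose cone is split.

\begin{definition}\label{d:normal}
A pair $(g,p)$ is \emph{admissible} if $g\colon\RR^n\to\RX$ is proper, lower
semicontinuous and sublinear, $p\in\RR^n$, and $\scal{\cdot}{p}\geq0$ on
$\dom g$. For such a pair, set
\begin{equation}\label{e:Agp}
A_{g,p}\,x=
\begin{cases}
g(x)p+(1-\scal{x}{p})\,\partial g(x),
 &\text{if $x\in\dom g$ and $\scal{x}{p}<1$;}\\
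\left[g(x),+\infty\right[\,p+N_{\dom g}(x),
 &\text{if $x\in\dom g$ and $\scal{x}{p}=1$;}\\
\varnothing,&\text{otherwise.}
\end{cases}
\end{equation}
\end{definition}

\begin{proposition}[normal form]\label{p:normal}
For every admissible pair, $A_{g,p}$ is maximal monotone and uniquely
representable. Its representer is $+\infty$ where $\scal{x}{p}>1$, and
elsewhere it is
\begin{equation}\label{e:Fgp}
(x,x^*)\mapsto\inf\menge{t\geq g(x)}
{\scal{\cdot}{x^*-tp}\leq(1-\scal{x}{p})\,g\text{ on }\dom g}.
\end{equation}
A uniquely representable operator $A$ is isometric to some $A_{g,p}$ if and
only if $K(F_A)$ is split.
\end{proposition}
\begin{proof}
Regard two copies of $\RR^n\times\RR$ as complementary isotropic subspaces,
paired by $((x,t),(y^*,\rho))\mapsto t\rho-\scal{x}{y^*}$. The cone dual to
$\epi g$ is
\begin{equation*}
C_g=\menge{(y^*,\rho)}{\rho\geq0\text{ and }
\scal{\cdot}{y^*}\leq\rho g\text{ on }\dom g}.
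\end{equation*}
The linear bijection
\begin{equation*}
\Xi\big((x,t),(y^*,\rho)\big)=\big((x,y^*+tp),\;\rho+\scal{x}{p},\;t\big)
\end{equation*}
is an isometry onto $(V,b)$, and it sends $((0,1),(-p,0))$ to $e$. Hence
$K_{g,p}=\Xi(\epi g\times C_g)$ is split and contains $e$ but not $-e$. By
Proposition~\ref{p:dict}, it is the cone of a uniquely representable
operator. Its section at $s=1$ gives \eqref{e:Fgp}. The null points of this
section satisfy $\rho=1-\scal{x}{p}$ and $t\rho=\scal{x}{y^*}$. The cases
$\rho>0$ and $\rho=0$ give the first two lines of \eqref{e:Agp}.

Conversely, suppose that $K(F_A)=C+C'$ is split, and write $e=c+c'$
accordingly. Since $-e\notin K(F_A)$, we may assume that $-c\notin C$. Choose
coordinates $(x,t)$ on $L$ in which $c=(0,1)$, and dual coordinates
$(y^*,\rho)$ on $L'$. Then $C=\epi g$ for a proper lower semicontinuous
sublinear function $g$, and $C'=C_g$. Since $e$ is null, $c'=(-p,0)$ for some
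$p$, and $c'\in C_g$ says that $(g,p)$ is admissible. In these coordinates,
$\Xi$ is an isometry of $V$ that fixes $e$ and maps $K(F_A)$ onto $K_{g,p}$.
\end{proof}

For $p=0$ we recover $\partial g$. The next example shows that $p\neq0$ gives
new operators, and that triangles must be excluded in
Theorem~\ref{t:rigid}(iv).

\begin{example}\label{ex:triangle}
Let $g(x)=|x_1-x_2|+\iota_{\RR^2_+}(x)$ and $p=(1,1)$. The domain of
$A=A_{g,p}$ is the triangle with vertices $(0,0)$, $(1,0)$ and $(0,1)$. At
interior points with $x_1\neq x_2$,
\begin{equation}
Ax=\operatorname{sign}(x_1-x_2)\,(1-2x_2,\;2x_1-1).
\end{equation}
This operator is uniquely representable, and it is not isometric to any
subdifferential operator.
\end{example}
\begin{proof}
The vectors $((1,0),1)$ and $((-1,1),1)$ span extreme rays of $\epi g$ and
$C_g$, respectively. So $\epi F_A$ has extreme points over
\begin{equation}\label{e:m12}
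m_1=((1,0),(1,1))\quad\text{and}\quad m_2=((0,0),(-1,1)),
\qquad\text{where } q(m_1-m_2)=2.
\end{equation}
The existence of such a pair is invariant under isometries. Now let
$\partial f$ be uniquely representable. Its representer is $f\oplus f^*$.
If the epigraph of this function has extreme points over $(x,x^*)$ and
$(y,y^*)$, then it also has extreme points over $(x,y^*)$ and $(y,x^*)$.
Extreme rays of a tight cone are null, so all four pairs lie in
$\gra\partial f$. Monotonicity then forces $\scal{x-y}{x^*-y^*}=0$.
\end{proof}

\section{Classification in the Plane}\label{s:plane}

A \emph{triod} is a union of three arcs that share one endpoint and are
otherwise disjoint.

\begin{fact}[Moore]\label{f:Moore}{\rm (See \cite{Moore}.)}
A family of pairwise disjoint triods in the $2$-sphere is countable.
\end{fact}

The next result handles the cones that Theorem~\ref{t:rigid} does not reach.
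Recall that a cone is \emph{simplicial} if it is generated by linearly
independent vectors.

\begin{proposition}\label{p:simplex}
Let $\dim V=6$, and let $K$ be a pointed tight cone whose isotropic faces
are all simplicial. Then $K$ is simplicial and split.
\end{proposition}
\begin{proof}
Fix a compact base $B$ of $K$, and call its extreme points \emph{vertices}.
By Proposition~\ref{p:cone}, they lie in $\Sigma=B\cap M_K$, which is a
topological $2$-sphere. Call two distinct orthogonal vertices $m$ and $v$
\emph{neighbours}. The smallest face containing $m+v$ is isotropic, hence
simplicial, hence equal to $\cone\{m,v\}$. So the \emph{edge} $[m,v]$ is a
face of $B$ contained in $\Sigma$. In particular, a relative interior point
of an edge is not a vertex and lies on no other edge.

For a vertex $m$, the face $K_m=K\cap m^\perp$ is generated by $m$ and its
neighbours. By self-duality,
\begin{equation}\label{e:cover}
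\operatorname{bd}K=\bigcup_{m\text{ a vertex}}K_m.
\end{equation}
Identify $V_-$ with $\RR^3$. Projecting to $V_-$ and rescaling gives six
charts for $\Sigma$, with values in the planes $\{u_i=\pm1\}$. Edges are
straight in these charts.

\smallskip
\emph{Claim 1:} Some vertex $m$ satisfies $\dim K_m=5$.\\
The set \eqref{e:cover} has positive five-dimensional Hausdorff measure
$\mathcal H^5$. Cut each edge at its midpoint, and discard the midpoint.
The \emph{star} of a vertex is the union of the half-edges at it. Stars of
distinct vertices are disjoint. By Fact~\ref{f:Moore}, only countably many
vertices have three or more neighbours. It thus suffices to show that the
other vertices contribute a set of $\mathcal H^5$-measure zero to
\eqref{e:cover}. If $m$ has at most one neighbour, then $K_m$ lies in
$M_K=\varphi(\RR^3)$, which has measure zero.

Let $m$ have exactly two neighbours. In a chart, choose two concentric
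circles with rational centre and distinct rational radii, both surrounding
$m$, and so small that both half-edges cross them. The half-edges meet the
inner circle at points $a_1,a_2$ and the outer circle at points $a_1',a_2'$.
Then
\begin{equation}\label{e:span}
K_m\subseteq\spa\{\varphi(a_1),\varphi(a_2),\varphi(a_1')\}.
\end{equation}
Enclose the four points in four pairwise disjoint circular arcs whose
endpoints have rational angles. There are countably many choices of chart,
circles and arcs, so we may restrict attention to the vertices with one
fixed choice.

The stars of these vertices give pairwise disjoint crosscuts of the outer
disc, running from $a_1'$ to $a_2'$. Order them by the position of $a_1'$ on
its arc. Of any three crosscuts, the middle one separates the other two. It
meets the arc containing $a_i$ only at its own point $a_i$, which therefore
lies between the corresponding points of the other two. Hence $a_1$ and
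$a_2$ are monotone functions of $a_1'$.

Orient the arcs so that the arclength coordinates of $a_1$, $a_2$ and $a_1'$
increase together. Each of them is then a $1$-Lipschitz function of their
sum. By \eqref{e:span}, the union of the faces $K_m$ under consideration lies
in a locally Lipschitz image of a subset of $\RR\times\RR^3$. It has
$\mathcal H^5$-measure zero, and Claim~1 follows.

\smallskip
Fix $m$ as in Claim~1. Choose a null vector $m'\in V$ with $b(m,m')=1$. The
space $W=\{m,m'\}^\perp$ has signature $(2,2)$, and every vector of $V$ has
the form $\alpha m+w+\beta m'$ with $w\in W$. Let $\Gamma\subseteq W$ be the
projection of $K_m$ along $m$, and let $\Omega$ be its dual cone in $W$. The
cone $\Gamma$ has nonempty interior and is generated by null vectors. Thus
$\Omega$ is pointed. Moreover, $\overline\Gamma\subseteq\Omega$.

\smallskip
\emph{Claim 2:} If $w$ spans an extreme ray of $\Omega$, then $b(w,w)\leq0$.\\
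We have $K_m^*=\overline{K+\RR m}=\RR m\oplus\Theta$, where $\Theta$ is the
closure of the projection of $K$ to $W\oplus\RR m'$. The cone $\Theta$ is
pointed because $K_m$ spans $m^\perp$. Since $\beta\geq0$ on $\Theta$, the
cone $\Omega=\Theta\cap W$ is a face of $\Theta$. So $w$ spans an extreme
ray of $\Theta$. By Milman's converse to the Krein--Milman theorem, there
are vectors $\alpha_km+w_k+\beta_km'$ in $M_K$ with $w_k\to w$ and
$\beta_k\to0$. The $\alpha_k$ are bounded below, since $-m\notin K$. As
$\beta_k\geq0$ and $b(w_k,w_k)=-2\alpha_k\beta_k$, Claim~2 follows.

\smallskip
\emph{Claim 3:} There are orthogonal vectors $x\in\overline\Gamma$ and
$w\in\Omega$ with $b(x,x)>0$ and $b(w,w)>0$.\\
If $x_0\in\inte\Gamma$, then $b(x_0,\cdot)>0$ on
$\Omega\smallsetminus\{0\}$. After rescaling $x_0$, choose coordinates
$(s,t,u)\in\RR\times\RR\times\RR^2$ on $W$ in which the quadratic form is
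$s^2+t^2-\|u\|^2$ and $x_0=(1,0,0)$. On the compact convex set
$\overline\Gamma\cap\{s=1\}$, the concave function $t-\|u\|$ attains a
maximum $\mu>0$ at some point $x$. Then $b(x,x)>0$. The optimality condition
gives $h\in\RR^2$ with $\|h\|\leq1$ such that $t-\scal{h}{u}\leq\mu$ on this
set, with equality at $x$. Hence $w=(\mu,-1,-h)$ lies in $\Omega$, is
orthogonal to $x$, and satisfies $b(w,w)\geq\mu^2$.

\smallskip
\emph{Claim 4:} The vertex $m$ has finitely many neighbours.\\
Take $x$ and $w$ from Claim~3. The vector $x$ is a finite sum of null vectors
of $\overline\Gamma$, all orthogonal to $w$. Two of them, $y_1$ and $y_2$,
satisfy $b(y_1,y_2)>0$. The face $\Omega\cap\{y_1,y_2\}^\perp$ lies in a
plane of signature $(1,1)$ and contains $w$. By Claim~2 and continuity, it
contains null vectors $n_1$ and $n_2$ on either side of $w$, and then
$b(n_1,n_2)>0$. The cone $\Delta=\cone\{y_1,y_2,n_1,n_2\}$ is self-dual in
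$W$ and lies in $\Omega$. Therefore
\begin{equation}\label{e:Delta}
\Gamma\subseteq\Delta\subseteq\Omega.
\end{equation}
The null vectors of $\Delta$ form the four sectors $\cone\{y_i,n_j\}$. So
every neighbour of $m$ lies in one of the four isotropic subspaces
$L_{ij}=\spa\{m,y_i,n_j\}$. By Proposition~\ref{p:cone}(ii), $K\cap L_{ij}$
lies in an isotropic face. Hence $L_{ij}$ contains at most three vertices,
and Claim~4 holds. In particular, $K_m$ and $\Gamma$ are polyhedral.

\smallskip
\emph{Claim 5:} Let $m_k\to m$ be vertices different from $m$, and let
$x_k\in B\cap K_{m_k}$ converge to $x$. Then $x\in\conv\{m,v,v'\}$ for two
neighbours $v$ and $v'$ of $m$.\\
In a chart, take a small open disc about $m$ that contains no neighbour of
$m$. The edges at $m$ cut it into finitely many open sectors. After passing
to a subsequence, all $m_k$ lie in one sector $S$, bounded by edges $[m,v]$
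and $[m,v']$. By Carath\'eodory's theorem, $x_k$ is a convex combination of
six vertices orthogonal to $m_k$. It therefore suffices to show that
$y\in\conv\{m,v,v'\}$ whenever $y\neq m$ is a subsequential limit of
neighbours $v_k$ of $m_k$.

For large $k$, a fixed small initial fraction of the edge $[m_k,v_k]$ lies
in the disc. It meets no edge at $m$, so it stays in $S$. Hence an initial
part of $\left]m,y\right[$ lies in $\overline S$. The smallest face of $B$
containing $[m,y]$ is isotropic, so it is an edge or a triangle with vertex
$m$. If it is an edge, then it bounds $S$. If it is a triangle, then its
relative interior contains $\left]m,y\right[$ and meets no edge, so its angle
at $m$ is that of $S$. In both cases $y\in\conv\{m,v,v'\}$.

\smallskip
\emph{Claim 6:} Every facet $G$ of $K_m$ is orthogonal to a vertex other
than $m$.\\
Since $\dim G=4$, Claim~4 lets us choose $x\in B$ in the relative interior of
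$G$ and outside all triangles $\conv\{m,v,v'\}$. As $x$ is a relative
boundary point of $K_m$, it is a limit of points
$x_k\in B\cap\operatorname{bd}K$ outside $K_m$. By \eqref{e:cover},
$x_k\in K_{m_k}$ for vertices $m_k\neq m$. A cluster point of $(m_k)$ is
orthogonal to $x$, and it differs from $m$ by Claim~5. So the face
$B\cap x^\perp$ has a vertex other than $m$. This vertex is orthogonal
to $G$.

\smallskip
We can now finish the proof. If the facet $G$ contains $m$, then the vertex
given by Claim~6 lies in $K_m$. Thus $\Gamma$ contains the inner normal of
each of its facets, that is, $\Omega\subseteq\Gamma$. By \eqref{e:Delta},
$\Gamma=\Delta$. So $m$ has neighbours $v_1,\dots,v_4$ over the rays of
$y_1,y_2,n_1,n_2$. Together with $m$, they account for three vertices in
each $L_{ij}$, so there are no other neighbours. Hence $K_m$ is simplicial,
and $\cone\{v_1,\dots,v_4\}$ is one of its facets.

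By Claim~6, this facet is orthogonal to a vertex $v_0\neq m$. Since $K_m$
spans $m^\perp$, we have $b(m,v_0)>0$. The pairs $(m,v_0)$, $(v_1,v_2)$ and
$(v_3,v_4)$ span mutually orthogonal planes of signature $(1,1)$. The six
vectors therefore generate a self-dual subcone of $K$, which must equal $K$.
Thus $K=\cone\{m,v_1,v_3\}+\cone\{v_0,v_2,v_4\}$ is simplicial and split.
\end{proof}

\begin{theorem}[classification]\label{t:plane}
Let $n\leq2$, and let $A\colon\RR^n\To\RR^n$ be maximal monotone. Then the
following are equivalent.
\begin{enumerate}
\item $A$ has exactly one autoconjugate representer.
\item $A$ has exactly one representer.
\item $A$ is isometric to $A_{g,p}$ for an admissible pair $(g,p)$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Propositions~\ref{p:unique}, \ref{p:dict} and~\ref{p:normal}, it suffices
to show that every tight cone $K$ in dimension at most six is split. In
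Proposition~\ref{p:cone}(iii), $K$ is split if $K_0$ is. So we may assume
that $K$ is pointed. A pointed tight cone is split if and only if its
extreme rays can be divided into two isotropic families. Hence we may take
orthogonal sums with copies of the tight cone $\RR_+^2$, for the form
$st'+s't$, and assume that the dimension is six.

If all isotropic faces are simplicial, then Proposition~\ref{p:simplex}
applies. Otherwise $K$ has a three-dimensional isotropic face $C$ that is
not simplicial. By Witt's extension theorem, some isometry onto
$\RR^2\times\RR^2\times\RR\times\RR$ carries $\spa C$ onto $L_0$ and a
relative interior point of $C$ to $e$. By Proposition~\ref{p:dict}, the image
of $K$ is $K(F_{A'})$ for a uniquely representable operator $A'$ on $\RR^2$.

The set $D=\overline{\dom A'}$ is convex, and its interior lies in $\dom A'$
\cite[Theorem~12.41]{RW}. By \eqref{e:domain}, the image of $C$ is
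$\epi\sigma_D$. This cone has $e$ in its interior, so $D$ is bounded. It is
pointed, so $D$ has nonempty interior. It is not simplicial, so $D$ is not a
triangle. Theorem~\ref{t:rigid}(iv) now shows that $A'$ is isometric to
$N_D$. Finally, the cone of $N_D$ is
\begin{equation*}
K(\iota_D\oplus\sigma_D)=\cone\menge{((x,0),1,0)}{x\in D}+\epi\sigma_D,
\end{equation*}
which is split. Hence $K$ is split.
\end{proof}

\section{Higher Dimensions}\label{s:higher}

A monotone operator $A$ is \emph{paramonotone} if $y^*\in Ax$ and
$x^*\in Ay$ whenever $(x,x^*)$ and $(y,y^*)$ lie in $\gra A$ and
$\scal{x-y}{x^*-y^*}=0$.

\begin{theorem}\label{t:higher}
Let $A\colon\RR^n\To\RR^n$ be maximal monotone, with exactly one
autoconjugate representer.
\begin{enumerate}
\item If $A$ is paramonotone, then it is a subdifferential operator.
\item If $A$ is a differentiable map on $\RR^n$, then it is a skew map.
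\end{enumerate}
\end{theorem}
\begin{proof}
Put $F=F_A$. Let $z=(x,x^*)$, let $(y^*,y)\in\partial F(z)$, and set
$w=(y,y^*)$. Then $F(z)+F(w)=[z,w]$. By Proposition~\ref{p:cone}(iii),
\begin{align*}
(z,1,F(z))&=\textstyle\sum_i\lambda_i\widehat{m_i}+\sum_k(d_k,0,t_k),\\
(w,1,F(w))&=\textstyle\sum_j\mu_j\widehat{m_j'}+\sum_l(d_l',0,t_l'),
\end{align*}
where all terms are null vectors of $K(F)$, and where $(\lambda_i)$ and
$(\mu_j)$ are positive weights with sum one. The two left-hand sides are
orthogonal, so each term in the first line is orthogonal to each term in the
second. Consequently $[d_k,d_l']=0$, and
\begin{equation}\label{e:rays}
[m_j',m_i],\quad m_j'+\RR_+d_k,\quad m_i+\RR_+d_l'
\qquad\text{are flat subsets of $\gra A$.}
\end{equation}
Here $[m_j',m_i]$ denotes the segment.

(i): Write $m_i=(x_i,x_i^*)$, $m_j'=(y_j,y_j^*)$, $d_k=(u_k,u_k^*)$ and
$d_l'=(v_l,v_l^*)$. By \eqref{e:rays} and paramonotonicity, the closed convex
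set $A^{-1}y_j^*$ contains every $x_i$ and every half-line $y_j+\RR_+u_k$. It
therefore contains $x$, that is, $y_j^*\in Ax$.

Likewise, $x_i^*+\RR_+v_l^*\subseteq Ax_i$. By monotonicity,
$\scal{\cdot}{v_l^*}$ attains its maximum over $\dom A$ at every $x_i$. Since
$y_j+\RR_+u_k\subseteq\dom A$, it follows that $\scal{u_k}{v_l^*}\leq0$.
Symmetrically, $\scal{v_l}{u_k^*}\leq0$. These two numbers add up to
$[d_k,d_l']=0$, so both vanish. Thus the maximum is also attained at $x$, and
\begin{equation*}
y^*=\textstyle\sum_j\mu_jy_j^*+\sum_lv_l^*\in Ax+N_{\dom A}(x)=Ax.
\end{equation*}
Now fix $x^*$ in the relative interior of the second projection of $\dom F$,
and set $f=F(\cdot,x^*)$. By the chain rule \cite[Theorem~23.9]{Rock}, every
$y^*\in\partial f(x)$ extends to a subgradient $(y^*,y)$ of $F$ at $(x,x^*)$.
So $\gra\partial f\subseteq\gra A$, and the maximality of $\partial f$ gives
$A=\partial f$.

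(ii): By \eqref{e:rays}, the vectors $m_i-m_1'$ and $d_k$ are zeros of $q$ in
the tangent space to $\gra A$ at $m_1'$. Since $q\geq0$ on that space, its
zeros there form a subspace. The segments and half-lines in \eqref{e:rays}
that start at $m_1'$ thus have a flat union. Its closed convex hull contains
$z$, so $z\in\gra A$ by Proposition~\ref{p:flat}(i). Since $\dom\partial F$
is dense in $\dom F$, we obtain $\gra A=\dom F$. Hence $A$ has a convex
graph, so it is affine. By Fact~\ref{f:known}, it is skew.
\end{proof}

The restriction on the dimension in Theorem~\ref{t:plane} is sharp.

\begin{example}\label{ex:three}
Let $n\geq3$, and let $A$ be as in Example~\ref{ex:triangle}. The product
operator $A'=A\times N_{[0,1]^{n-2}}$ on $\RR^n$ is uniquely representable,
and it is not isometric to any $A_{g,p}$.
\end{example}
\begin{proof}
The Fitzpatrick function of a product is the separable sum of the
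Fitzpatrick functions of the factors. So $F_{A'}$ is autoconjugate. Pad the
points in \eqref{e:m12} with zeros. The resulting vectors $\widehat{m_1}$ and
$\widehat{m_2}$ span extreme rays of $K(F_{A'})$. Since $D=\dom A'$ is
bounded, the face $s=0$ of this cone is $\epi\sigma_D$ by \eqref{e:domain}.
The facet inequality $x_n\leq1$ of the polytope $D$ therefore gives a third
extreme ray, spanned by a vector $r$ with $b(r,\widehat{m_i})=1$. No two of
the three rays are orthogonal. In a split cone, two of them would lie in the
same isotropic summand. Now apply Proposition~\ref{p:normal}.
\end{proof}

\begin{remark}
We close with two limitations and a question. Let $R$ be the rotation of
$\RR^2$ by $\pi/2$.
\begin{enumerate}
\item Continuity does not suffice in Theorem~\ref{t:higher}(ii). The operator
$(\partial\|\cdot\|+R)^{-1}$ is a continuous map on $\RR^2$ that is not
affine, and it is isometric to $\partial\|\cdot\|$.
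\item The conjecture in \cite[Remark~3.6]{AD} is also stated for
$3^*$-monotone operators. That version fails. If $D$ is the unit disc, then
$R+N_D$ is uniquely representable and is not a subdifferential operator. It
is $3^*$-monotone because its Fitzpatrick function has domain
$D\times\RR^2$.
\item By Theorem~\ref{t:plane}, the cone of a uniquely representable planar
operator is a sum of two isotropic cones. The $k$-fold product of
Example~\ref{ex:triangle} has $2^k$ pairwise nonorthogonal extreme rays, so
at least $2^k$ summands can be needed on $\RR^{2k}$. We do not know whether
finitely many always suffice when $n\geq3$.
\end{enumerate}
\end{remark}

\begin{thebibliography}{99}

\bibitem{AD} S.~Armeniakos and A.~Daniilidis, Characterizing maximal monotone
operators with unique representation, arXiv:2510.09368, 2025.

\bibitem{BBBRW} S.~Bartz, H.~H.~Bauschke, J.~M.~Borwein, S.~Reich, and
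X.~Wang, Fitzpatrick functions, cyclic monotonicity and Rockafellar's
antiderivative, \emph{Nonlinear Anal.} 66 (2007), 1198--1223.

\bibitem{BBW} H.~H.~Bauschke, J.~M.~Borwein, and X.~Wang, Fitzpatrick
functions and continuous linear monotone operators, \emph{SIAM J. Optim.} 18
(2007), 789--809.

\bibitem{BW} H.~H.~Bauschke and X.~Wang, The kernel average for two convex
functions and its application to the extension and representation of
monotone operators, \emph{Trans. Amer. Math. Soc.} 361 (2009), 5947--5965.

\bibitem{BWY} H.~H.~Bauschke, X.~Wang, and L.~Yao, Autoconjugate representers
for linear monotone operators, \emph{Math. Program.} 123 (2010), 5--24;
arXiv:0802.1375.

\bibitem{BF} R.~S.~Burachik and S.~Fitzpatrick, On a family of convex
functions associated to subdifferentials, \emph{J. Nonlinear Convex Anal.} 6
(2005), 165--171.

\bibitem{BS} R.~S.~Burachik and B.~F.~Svaiter, Maximal monotone operators,
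convex functions and a special family of enlargements, \emph{Set-Valued
Anal.} 10 (2002), 297--316.

\bibitem{DGK} J.~Danciger, F.~Gu\'eritaud, and F.~Kassel, Convex
cocompactness in pseudo-Riemannian hyperbolic spaces, \emph{Geom. Dedicata}
192 (2018), 87--126.

\bibitem{Fitz} S.~Fitzpatrick, Representing monotone operators by convex
functions, \emph{Proc. Centre Math. Anal. Austral. Nat. Univ.} 20 (1988),
59--65.

\bibitem{Mess} G.~Mess, Lorentz spacetimes of constant curvature,
\emph{Geom. Dedicata} 126 (2007), 3--45.

\bibitem{Minty} G.~J.~Minty, Monotone (nonlinear) operators in Hilbert space,
\emph{Duke Math. J.} 29 (1962), 341--346.

\bibitem{Moore} R.~L.~Moore, Concerning triods in the plane and the junction
points of plane continua, \emph{Proc. Nat. Acad. Sci. USA} 14 (1928), 85--88.

\bibitem{Penot} J.-P.~Penot, The relevance of convex analysis for the study
of monotonicity, \emph{Nonlinear Anal.} 58 (2004), 855--871.

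\bibitem{Phelps} R.~R.~Phelps, \emph{Convex Functions, Monotone Operators and
Differentiability}, second edition, Springer, 1993.

\bibitem{Rock} R.~T.~Rockafellar, \emph{Convex Analysis}, Princeton
University Press, 1970.

\bibitem{RW} R.~T.~Rockafellar and R.~J-B~Wets, \emph{Variational Analysis},
Springer, 1998.

\end{thebibliography}

\end{document}
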